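# Complementary Control with $N$ Controllers: Pairs Decide Feasibility, Single Objectives Decide Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective complementary control combines a tracking controller with one robust controller through a residual-driven Youla-type operator. This paper asks how many controllers such an operator can combine. Each of $N$ linear time-invariant (LTI) controllers is assigned a class of disturbances, given as the range of a stable filter. Its response must be reproduced exactly on that class, with a deviation at most proportional to the distance from the class. The plant is LTI, known, regular and initially at rest, with no closed right half-plane zeros from disturbance to measurement. It is shown that a causal, generally nonlinear, operator of this kind exists if and only if every *pair* of controllers can be combined by an LTI one. The infimal closed-loop $L_2$ gain equals the largest of the $N$ optimal $\mathcal H_\infty$ levels obtained by imposing a *single* objective. The best proportionality constant exceeds the worst pairwise $\mathcal H_\infty$ level by a factor $O(\sqrt{\log N})$. For every such plant with at least three sensors, some choice of classes and controllers attains this order.

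## I. Introduction

A control system meets several kinds of disturbances, such as loads, vibrations and sensor faults, and the best response to one kind is often poor for another. Multi-objective (MO) synthesis normally settles the conflict by a compromise [2]. Building on generalized internal model control [3], Xu, Chen, Tan and Zhou [1] avoid the compromise between nominal tracking and robustness. In their multi-objective complementary control (MOCC), an operator $\mathbf Q$ driven by an observer residual makes the loop respond to the reference as a controller $\mathbf C$ would, and to the disturbance as a controller $\mathbf K$ would.

In MOCC, however, all disturbances still share one controller. It is natural to ask whether each kind of disturbance can have its own. Linear controllers can do this when the disturbances act in independent directions, as Rotea and Khargonekar [4] showed for state feedback, but then the number of sensors limits the number of objectives. Switching among Youla parameters preserves stability [5], which does not by itself give a prescribed response. On the other hand, faults that occur one at a time are easier to distinguish than simultaneous ones [6], and conditions on pairs of hypotheses appear in secure estimation [7] and in multiple-model estimation [8].

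The closest earlier result is that of Nakahira and Mo [9] on estimation under sensor attacks. Under a necessary and sufficient pairwise detectability condition, they average those of $N$ estimators that are still consistent with a known noise bound, and obtain an error bound of order $\sqrt{\log N}$. That guarantee is proportional to the assumed bound rather than to the actual noise, so it does not give exact reproduction. The present paper treats control with arbitrary LTI disturbance classes and uses no bound on any signal. Under Assumption 1 below, three results are obtained.

1. The $N$ controllers can be made complementary exactly when each pair can be. The deviation is then controlled by the worst pairwise $\mathcal H_\infty$ level, up to a factor $O(\sqrt{\log N})$ (Theorem 1).
2. The infimal $L_2$ gain with all $N$ objectives imposed equals that with only the most demanding one imposed (Theorem 2).
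3. The factor $\sqrt{\log N}$ cannot be improved in the worst case, even with three sensors and one actuator (Theorem 3).

Section II formulates the problem and shows why linear operators fail. Section III constructs the controller, Section IV proves the first two results, and Section V proves the third. An example and conclusions follow in Sections VI and VII.

*Notations:* Transfer matrices are in bold, and $\mathcal{RH}_\infty$ is the set of proper stable real rational ones, with norm $\|\cdot\|_\infty$. The Euclidean norm is $|\cdot|$. Unless stated otherwise, signals lie in $L_2=L_2[0,\infty)$. The $L_2$ norm of a signal $x$ is $\|x\|$, and its norm over $[0,t]$ is $\|x\|_t$. The indicator of a set $B$ is $1_B$. A map $\mathcal Q:L_2\to L_2$ is causal if inputs that agree on $[0,t]$ give outputs that agree on $[0,t]$.

## II. Motivation

Consider the plant of [1],

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1(C_2x-r)+D_{12}u,\qquad y=C_2x+D_{21}w,\tag{1}$$

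with $x(0)=0$, disturbance $w$, known reference $r$, and measurement $y(t)\in\mathbb R^{p_2}$. The following assumption holds throughout.

**Assumption 1.** (i) $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. (ii) $R_1=D_{12}'D_{12}>0$ and $R_2=D_{21}D_{21}'>0$. (iii) $\begin{bmatrix}A-j\omega I&B_2\\C_1C_2&D_{12}\end{bmatrix}$ has full column rank for all real $\omega$. (iv) $\begin{bmatrix}A-sI&B_1\\C_2&D_{21}\end{bmatrix}$ has full row rank for $\operatorname{Re}s\ge0$.

These are the conditions of the $\mathcal H_\infty$ design in [1], except that (iv) is imposed there only on the imaginary axis. Condition (iv) holds in the example of [1], and whenever $B_1D_{21}'=0$ and $(A,B_1)$ is stabilizable.

Let $F$ and $L$ be the $\mathcal H_2$ optimal feedback and observer gains. We use the shared-observer structure of [1], but allow any causal $\mathcal Q$:

$$\begin{aligned}\dot{\hat x}&=A\hat x+B_2u+L(C_2\hat x-y),\qquad \hat x(0)=0,\\ f&=R_2^{-1/2}(C_2\hat x-y),\qquad q=\mathcal Q(f),\qquad u=F\hat x+u_r+R_1^{-1/2}q.\end{aligned}\tag{2}$$

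Here $u_r=u^0-Fx^0$, where $(x^0,u^0,z_2)$ are the state, input and performance output under an arbitrary tracking controller $\mathbf C$ when $w=0$. The error $x-\hat x$ does not depend on $u$. Hence the loop is well posed, and

$$z=z_1+z_2,\qquad z_1=\mathbf T_{11}w+\mathbf T_{12}q,\qquad f=\mathbf T_{21}w,\tag{3}$$

with all three transfer matrices in $\mathcal{RH}_\infty$. The choice of $F$ and $L$ gives $\mathbf T_{12}^*\mathbf T_{12}=I$ and $\mathbf T_{21}\mathbf T_{21}^*=I$ on the imaginary axis [10, Chs. 13, 14]. By (ii) and (iv), $\mathbf T_{21}$ has a right inverse $\mathbf T_{21}^+\in\mathcal{RH}_\infty$.

Stabilizing LTI controllers correspond to parameters $\mathbf Q\in\mathcal{RH}_\infty$; see [1, Prop. 2] for formulas. Their closed loops $\mathbf T(\mathbf Q)=\mathbf T_{11}+\mathbf T_{12}\mathbf Q\mathbf T_{21}$ satisfy

$$\|\mathbf T(\mathbf Q)-\mathbf T(\tilde{\mathbf Q})\|_\infty=\|\mathbf Q-\tilde{\mathbf Q}\|_\infty.\tag{4}$$

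Now let $N\ge2$ *objectives* be given. Objective $i$ consists of a disturbance class $\mathcal W_i=\mathbf W_iL_2$, with $\mathbf W_i\in\mathcal{RH}_\infty$, and a stabilizing LTI controller $\mathbf K_i$ with parameter $\mathbf Q_i$. The operator $\mathcal Q$ *meets* objective $i$ if $z_1=\mathbf T(\mathbf Q_i)w$ for all $w\in\mathcal W_i$. Since $\mathbf T_{12}$ is an isometry, this means that $q=\mathbf Q_if$ for these $w$.

**Definition 1.** The *robustness level* $\gamma(\mathcal Q)$ and the *cross-talk gain* $\kappa(\mathcal Q)$ are the least constants such that

$$\|z_1\|\le\gamma(\mathcal Q)\|w\|,\qquad \|z_1-\mathbf T(\mathbf Q_i)v\|\le\kappa(\mathcal Q)\|w-v\|\tag{5}$$

for all $w\in L_2$, all $i$, and all $v\in\mathcal W_i$. Each is $\infty$ if no such constant exists. The operator is *complementary* if $\kappa(\mathcal Q)<\infty$.

Taking $w=v$ shows that a complementary operator meets every objective without being told which class is active. It also keeps the nominal response of $\mathbf C$. Taking $v=0$ gives $\gamma(\mathcal Q)\le\kappa(\mathcal Q)$. For a linear operator meeting all objectives the two numbers coincide, and for an LTI one both equal the closed-loop $\mathcal H_\infty$ norm.

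Linear operators soon run out of room. Suppose that $N>p_2$ and every $\mathbf T_{21}\mathbf W_i$ is nonzero. Nonzero columns chosen one from each are dependent over the rational functions. Thus, after relabeling, there are $v_i\in\mathcal W_i$ with $\sum_i\mathbf T_{21}v_i=0$ and $\mathbf T_{21}v_1\ne0$. If $\mathbf Q_1\mathbf T_{21}v_1\neq0$ and the other $\mathbf Q_i$ vanish, then no linear operator, time-varying or not, meets all the objectives.

Our results are nevertheless expressed through LTI problems with at most two objectives. Define

$$\gamma_{ij}=\inf\{\|\mathbf T(\mathbf Q)\|_\infty:\ \mathbf Q\in\mathcal{RH}_\infty\text{ meets objectives }i\text{ and }j\},$$

$$\Gamma_1=\max_i\gamma_{ii},\qquad\Gamma_2=\max_{i,j}\gamma_{ij},\qquad\theta=\max\{2,\ln N\},$$

where $\inf\emptyset=\infty$.

**Remark 1.** By causality, (5) also holds with $\|\cdot\|_t$ in place of $\|\cdot\|$. The bounds therefore carry over to the power seminorm used in [1].

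## III. $N$-Controller Structure

In this section assume $\Gamma_2<\infty$, and fix $g_1>\Gamma_1$ and $g_2>\Gamma_2$ with $g_2\ge g_1$. Choose $\mathbf Q_{ij}=\mathbf Q_{ji}\in\mathcal{RH}_\infty$ meeting objectives $i$ and $j$, with $\|\mathbf T(\mathbf Q_{ii})\|_\infty\le g_1$ and $\|\mathbf T(\mathbf Q_{ij})\|_\infty\le g_2$. From the residual, form

$$q_i=\mathbf Q_{ii}f,\qquad d_i(t)=\max_j\|(\mathbf Q_{ii}-\mathbf Q_{ij})f\|_t,\qquad d(t)=\min_id_i(t).$$

Each $d_i$ is continuous and nondecreasing, with $d_i(0)=0$. It measures the evidence against class $i$. Adding and subtracting $\mathbf Q_{ij}f$ gives

$$\|q_i-q_j\|_t\le d_i(t)+d_j(t).\tag{6}$$

For $v\in\mathcal W_i$ we have $(\mathbf Q_{ii}-\mathbf Q_{ij})\mathbf T_{21}v=0$. Thus (3) and (4) give, for any signal $q$,

$$d_i(\infty)\le2g_2\|w-v\|,\qquad z_1-\mathbf T(\mathbf Q_i)v=\mathbf T(\mathbf Q_{ii})(w-v)+\mathbf T_{12}(q-q_i).\tag{7}$$

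It therefore suffices to generate causally one signal $q$ that stays within a multiple of $d_i$ of $q_i$, for all $i$ at once.

### A. Structure with residual weights

Define the causal operator $\mathcal Q^0$ by

$$\mathcal Q^0(f)=a,\qquad a(t)=\sum_i\lambda_i(t)q_i(t),\qquad\lambda_i(t)=\frac{d_i(t)^{-2\theta}}{\sum_jd_j(t)^{-2\theta}}.\tag{8}$$

When $d(t)=0$, the weights are instead uniform on the indices with $d_i(t)=0$. These are inverse-distance weights [11]. The exponent of order $\ln N$ is borrowed from prediction with expert advice [12].

**Proposition 1.** Let $\beta=28\sqrt\theta$. For all $f$, $i$ and $t$,

$$\|a-q_i\|_t\le\beta\,d_i(t).\tag{9}$$

Consequently $\kappa(\mathcal Q^0)\le57\sqrt\theta\,g_2$.

*Proof:* Fix a horizon $\bar t$. We first construct a comparison signal $\bar q$, which need not be causal, such that

$$\|\bar q-q_i\|_t\le9d_i(t)\qquad\text{for all }i\text{ and }t\le\bar t.\tag{10}$$

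For $k\in\mathbb Z$, let $t_k$ be the largest $t\le\bar t$ with $d(t)\le2^k$, and choose $l_k$ with $d_{l_k}(t_k)\le2^k$. By (6), $\|q_{l_k}-q_{l_{k+1}}\|_{t_k}\le3\cdot2^k$. Take $\bar k$ with $d(\bar t)\le2^{\bar k}$ and set

$$\bar q=q_{l_{\bar k}}+\sum_{k<\bar k}1_{[0,t_k]}\,(q_{l_k}-q_{l_{k+1}}).$$

The series converges absolutely in $L_2$. Let $t\le\bar t$, and let $k\le\bar k$ satisfy $d(t)\le2^k$. On $[0,t]$ the terms of index at least $k$ telescope, so $\|\bar q-q_{l_k}\|_t\le3\cdot2^k$. Then (6) gives $\|\bar q-q_i\|_t\le4\cdot2^k+d_i(t)$. The infimum of the admissible values of $2^k$ is at most $2d(t)$, which proves (10).

Next we compare $a$ with $\bar q$. Let $t_*$ be the largest $t\le\bar t$ with $d(t)=0$. By (10), $q_i=\bar q$ almost everywhere on $\{t\le\bar t:d_i(t)=0\}$. Hence $a=\bar q$ almost everywhere on $[0,t_*]$, and (9) follows if $t_*=\bar t$. Otherwise, define on $(t_*,\bar t\,]$

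$$Z=\sum_id_i^{-2\theta},\qquad H=\sum_id_i^{-2\theta}|q_i-\bar q|^2.$$

Convexity gives $|a-\bar q|^2\le H/Z$.

By (10), the energy of $q_i-\bar q$ on the initial interval $\{\tau\le\bar t:d_i(\tau)^2\le\rho\}$ is at most $81\rho$. Also $d_i^{-2\theta}=\int_{d_i^2}^\infty\theta\rho^{-\theta-1}\,d\rho$. Tonelli's theorem therefore gives, for $t>t_*$,

$$\int_t^{\bar t}H\,d\tau\le\sum_i\int_{d_i(t)^2}^\infty81\theta\rho^{-\theta}\,d\rho=\frac{81\theta}{\theta-1}\sum_id_i(t)^{2-2\theta}\le162e\,Z(t)^{1-1/\theta}.\tag{11}$$

The last step uses Hölder's inequality, $\theta\ge2$, and $N^{1/\theta}\le e$.

The function $Z$ is continuous and nonincreasing, and tends to $\infty$ as $t\downarrow t_*$. So for $\rho\ge Z(\bar t)$, the set $\{Z\le\rho\}$ is an interval $[t,\bar t\,]$ to which (11) applies. Writing $1/Z=\int_Z^\infty\rho^{-2}\,d\rho$, we obtain

$$\|a-\bar q\|_{\bar t}^2\le162e\int_{Z(\bar t)}^\infty\rho^{-1-1/\theta}\,d\rho=162e\,\theta\,Z(\bar t)^{-1/\theta}\le441\,\theta\,d(\bar t)^2.$$

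Together with (10) and $21\sqrt\theta+9\le\beta$, this proves (9). Finally, (7) gives $\kappa(\mathcal Q^0)\le g_1+2\beta g_2\le57\sqrt\theta\,g_2$. ∎

### B. Structure with staggered holds

Every constant convex combination of the $\mathbf Q_{ii}$ has robustness level at most $g_1$. Time-varying weights need not preserve this level. We therefore modify (8) so that, for each $f$, the output is close to that of some constant combination.

For $n\in\mathbb Z$, let $s_n$ be the first time at which $\beta d(t)=g_12^n$, with $s_n=\infty$ if there is none. Let $i_n$ be the least index minimizing $d_i(s_n)$. Define $a_n(t)=a(t)$ for $t<s_n$, and $a_n(t)=q_{i_n}(t)$ for $t\ge s_n$. Thus $a_n$ follows (8) until a threshold is reached and then holds the best candidate. It is causal in $f$, and (9) gives

$$\|a_n-q_{i_n}\|\le g_12^n.\tag{12}$$

For an integer $\nu\ge1$, define the causal operator

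$$\mathcal Q^\nu(f)=\frac1\nu\sum_{n\in\mathbb Z}1_{B_n}a_n,\qquad B_n=\{t:\ 2^n\le\|f\|_t<2^{n+\nu}\}.\tag{13}$$

Exactly $\nu$ terms are active whenever $\|f\|_t>0$.

**Proposition 2.** The operator (13) satisfies

$$\gamma(\mathcal Q^\nu)\le\Big(1+\frac{14}{\nu}\Big)g_1,\qquad\kappa(\mathcal Q^\nu)\le2^{\nu+8}\sqrt\theta\,g_2.$$

*Proof:* Let $q=\mathcal Q^\nu(f)$. The signals $q$ and $q_i$ vanish almost everywhere on $\{t:\|f\|_t=0\}$, so we may ignore that set and assume $f\ne0$. By (4) and causality,

$$\|1_{B_n}(q_i-q_j)\|\le2g_12^{n+\nu}\qquad\text{for all }i,j,n.\tag{14}$$

The integer $\lfloor\log_2\|f\|_t\rfloor$ is nondecreasing and bounded above. Hence the set of active indices is eventually a fixed set $J$ of $\nu$ consecutive integers, and $\sum_{n\in J}2^n\le2\|f\|$. Put $\hat q=\nu^{-1}\sum_{n\in J}q_{i_n}$. For each $n\in J$, the sets $B_{n-l\nu}$, $l\ge0$, partition $\{t:\|f\|_t>0\}$. Therefore

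$$q-\hat q=\frac1\nu\sum_{n\in J}\sum_{l\ge0}1_{B_{n-l\nu}}(a_{n-l\nu}-q_{i_n}).$$

By (12), the term with $l=0$ has norm at most $g_12^n$. By (12) and (14), a term with $l\ge1$ has norm at most $3g_12^{n-(l-1)\nu}$. The inner sum thus has norm at most $7g_12^n$, and

$$\|q-\hat q\|\le14g_1\|f\|/\nu\le14g_1\|w\|/\nu.$$

Moreover, $\mathbf T_{11}w+\mathbf T_{12}\hat q$ is an average of signals $\mathbf T(\mathbf Q_{ii})w$, so its norm is at most $g_1\|w\|$. This proves the first bound.

For the second bound, write $q-q_i=\nu^{-1}\sum_n1_{B_n}(a_n-q_i)$ and split the $n$th term at $s_n$. The parts before $s_n$ contribute $\phi\,(a-q_i)$ for a scalar function $0\le\phi\le1$. A part after $s_n$ occurs only if $g_12^n\le\beta d(\infty)$, and it is bounded by (14). Summing the geometric series gives

$$\|q-q_i\|\le(1+2^{\nu+2}/\nu)\,\beta\,d_i(\infty).$$

By (7), $\kappa(\mathcal Q^\nu)\le g_1+252\cdot2^\nu\sqrt\theta\,g_2\le2^{\nu+8}\sqrt\theta\,g_2$. ∎

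## IV. Performance Analysis

To compare these structures with all causal operators, we use two classical facts.

The first is the Smith form [13, App. B]. Every $\mathbf V\in\mathcal{RH}_\infty$ can be written as

$$\mathbf V=\mathbf U\begin{bmatrix}\boldsymbol\Lambda&0\\0&0\end{bmatrix}\tilde{\mathbf U},\tag{15}$$

where $\mathbf U$ and $\tilde{\mathbf U}$ are invertible in $\mathcal{RH}_\infty$, and $\boldsymbol\Lambda\in\mathcal{RH}_\infty$ is diagonal with nonzero diagonal entries.

The second is the distance formula for model matching [14, Sec. 8.1]. Let $\mathbf S_1,\mathbf S_2,\mathbf S_3\in\mathcal{RH}_\infty$, where $\mathbf S_2$ has full column rank and $\mathbf S_3$ has full row rank on the imaginary axis, including $\infty$. Let $P_-$ denote multiplication by $1_{(-\infty,0)}$. Then

$$\inf_{\mathbf X\in\mathcal{RH}_\infty}\|\mathbf S_1+\mathbf S_2\mathbf X\mathbf S_3\|_\infty=\sup_{\substack{w\in L_2(\mathbb R),\ \|w\|\le1\\P_-\mathbf S_3w=0}}\operatorname{dist}(\mathbf S_1w,\ \mathbf S_2L_2).\tag{16}$$

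If $\mathbf S_3$ has no rows, both sides equal $\|\mathbf S_1\|_\infty$.

The next lemma adapts the principle that nonlinear control does not improve a single $\mathcal H_\infty$ criterion [15]. Its nonlinear operator is allowed to depend on the signal being reproduced, which is what lets it handle pairs of objectives.

**Lemma 1.** Let $\mathbf V,\mathbf M\in\mathcal{RH}_\infty$ and $\gamma<\infty$. Suppose that for each $\eta\in L_2$ there is a causal $\mathcal Q_\eta$ with $\mathcal Q_\eta(\mathbf V\eta)=\mathbf M\eta$ and $\gamma(\mathcal Q_\eta)\le\gamma$. Then

$$\inf\{\|\mathbf T(\mathbf Q)\|_\infty:\ \mathbf Q\in\mathcal{RH}_\infty,\ \mathbf Q\mathbf V=\mathbf M\}\le\gamma.$$

*Proof:* Let $\mathcal D$ be the dense subspace of $L_2(\mathbb R)$ consisting of signals whose support is bounded below. If $w,\eta\in\mathcal D$ satisfy $P_-\mathbf T_{21}w=P_-\mathbf V\eta$, then there is $q\in\mathcal D$ with

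$$P_-q=P_-\mathbf M\eta,\qquad\|\mathbf T_{11}w+\mathbf T_{12}q\|\le\gamma\|w\|.\tag{17}$$

To see this, delay $w$ and $\eta$ until both lie in $L_2$, apply the operator belonging to the delayed $\eta$ to the delayed residual, and shift back. Causality gives the first relation.

We first solve $\mathbf Q\mathbf V=\mathbf M$. Taking $w=\mathbf T_{21}^+P_-\mathbf V\eta$ in (17) gives

$$\|P_-\mathbf M\eta\|\le\|q\|\le c\,\|P_-\mathbf V\eta\|,\qquad c=(\gamma+\|\mathbf T_{11}\|_\infty)\|\mathbf T_{21}^+\|_\infty.$$

The outer inequality extends to all complex $\eta\in L_2(\mathbb R)$. For $\operatorname{Re}s>0$ and any vector $\xi$, the choice $\eta(t)=1_{(-\infty,0)}(t)e^{st}\xi$ yields $|\mathbf M(s)\xi|\le c\,|\mathbf V(s)\xi|$.

Now use (15). In the right half-plane, each column of $\mathbf M\tilde{\mathbf U}^{-1}$ is bounded by a constant times the modulus of the matching entry of $\boldsymbol\Lambda$, and the columns beyond $\boldsymbol\Lambda$ vanish. A real rational function bounded there lies in $\mathcal{RH}_\infty$. Thus $\mathbf M\tilde{\mathbf U}^{-1}=[\mathbf M_1\boldsymbol\Lambda\ \ 0]$ with $\mathbf M_1\in\mathcal{RH}_\infty$. Put

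$$\mathbf Q_p=[\mathbf M_1\ \ 0]\,\mathbf U^{-1},\qquad\mathbf E=[0\ \ I]\,\mathbf U^{-1}.$$

Then $(\mathbf Q_p+\mathbf X\mathbf E)\mathbf V=\mathbf M$ for every $\mathbf X\in\mathcal{RH}_\infty$.

It remains to bound the right side of (16) for $\mathbf S_1=\mathbf T(\mathbf Q_p)$, $\mathbf S_2=\mathbf T_{12}$ and $\mathbf S_3=\mathbf E\mathbf T_{21}$. Let $w\in L_2(\mathbb R)$ satisfy $P_-\mathbf E\mathbf T_{21}w=0$, so that the lower block of $P_-\mathbf U^{-1}\mathbf T_{21}w$ is zero. Since $\boldsymbol\Lambda(j\omega)$ is invertible almost everywhere, $\boldsymbol\Lambda$ has dense range in $L_2(\mathbb R)$. By (15) and the causality of $\mathbf U$, there are therefore $\eta_n\in\mathcal D$ with $P_-\mathbf V\eta_n\to P_-\mathbf T_{21}w$. Set

$$\tilde w_n=1_{[-n,\infty)}w,\qquad w_n=\tilde w_n+\mathbf T_{21}^+P_-(\mathbf V\eta_n-\mathbf T_{21}\tilde w_n).$$

Then $w_n\in\mathcal D$, $w_n\to w$, and $P_-\mathbf T_{21}w_n=P_-\mathbf V\eta_n$. The signal $q$ given by (17) for this pair satisfies

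$$P_-q=P_-\mathbf Q_p\mathbf V\eta_n=P_-\mathbf Q_p\mathbf T_{21}w_n.$$

Hence $q-\mathbf Q_p\mathbf T_{21}w_n\in L_2$, and (17) gives $\operatorname{dist}(\mathbf S_1w_n,\mathbf T_{12}L_2)\le\gamma\|w_n\|$. Letting $n\to\infty$ and applying (16) completes the proof. ∎

**Theorem 1.** Under Assumption 1, a complementary operator exists if and only if every pair of objectives is met by some $\mathbf Q\in\mathcal{RH}_\infty$. In that case,

$$\Gamma_2\le\inf_{\mathcal Q\text{ causal}}\kappa(\mathcal Q)\le57\sqrt{\max\{2,\ln N\}}\;\Gamma_2.$$

*Proof:* Sufficiency and the upper bound follow from Proposition 1 by letting $g_1=g_2\downarrow\Gamma_2$.

Conversely, let $\kappa(\mathcal Q)<\infty$, fix $i$ and $j$, and put

$$\mathbf V=\mathbf T_{21}[\mathbf W_i\ \ \mathbf W_j],\qquad\mathbf M=[\mathbf Q_i\mathbf T_{21}\mathbf W_i\ \ \ \mathbf Q_j\mathbf T_{21}\mathbf W_j].$$

For $\eta=(\eta_1,\eta_2)$, let $v=\mathbf W_i\eta_1$ and define the causal operator

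$$\mathcal Q_\eta(f)=\mathcal Q(f-\mathbf T_{21}v)+\mathbf Q_i\mathbf T_{21}v.$$

Since $\mathcal Q$ meets objective $j$, we have $\mathcal Q_\eta(\mathbf V\eta)=\mathbf M\eta$. The response $z_1$ to $w$ under $\mathcal Q_\eta$ equals the response to $w-v$ under $\mathcal Q$, minus $\mathbf T(\mathbf Q_i)(-v)$. As $-v\in\mathcal W_i$, (5) bounds its norm by $\kappa(\mathcal Q)\|w\|$. Lemma 1 now gives $\gamma_{ij}\le\kappa(\mathcal Q)<\infty$. ∎

**Theorem 2.** Let Assumption 1 hold and let $\Gamma_2<\infty$. Then

$$\inf\{\gamma(\mathcal Q):\ \mathcal Q\text{ is complementary}\}=\max_i\gamma_{ii}.$$

*Proof:* If $\mathcal Q$ meets objective $i$, apply Lemma 1 with $\mathbf V=\mathbf T_{21}\mathbf W_i$, $\mathbf M=\mathbf Q_i\mathbf V$ and $\mathcal Q_\eta=\mathcal Q$. This gives $\gamma(\mathcal Q)\ge\gamma_{ii}$. The reverse inequality follows from Proposition 2 by letting $g_1\downarrow\Gamma_1$ and $\nu\to\infty$. ∎

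**Remark 2.** The lower bound in Theorem 2 applies to every causal operator that meets just the most demanding objective. The other $N-1$ objectives therefore cost nothing in the infimal robustness level. By Proposition 2, a fixed relative margin above that level is compatible with cross-talk $O(\sqrt{\log N})\,\Gamma_2$. The constant obtained grows exponentially in the inverse margin, and this dependence is not claimed to be optimal.

**Remark 3.** If $\mathbf T_{21}[\mathbf W_i\ \ \mathbf W_j]$ has a left inverse in $\mathcal{RH}_\infty$ for all $i\ne j$, then $\Gamma_2<\infty$ for every choice of the controllers. For $p_2=2$, this holds with $\mathbf W_i=\mathbf T_{21}^+[\cos\phi_i\ \ \sin\phi_i]'$ and distinct $\phi_i\in[0,\pi)$. Two sensors can thus serve arbitrarily many independently designed controllers, whereas the linear limit in Section II is two.

**Remark 4.** Exact reproduction requires the disturbance to stay in one class, but a class may contain several sources. Suppose that each of $m$ sources has its own controller, that at most $k$ sources act during a run, and that any $2k\le m$ of these objectives are met by a common LTI parameter. Taking the $\binom mk$ subsets as classes, Theorem 1 gives exact superposition of the designed responses, with $\ln N\le k\ln(em/k)$.

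## V. Sharpness of the Cross-Talk Bound

A noncausal operator could output the $q_i$ with the smallest $d_i(\infty)$. By (6) and (7), its cross-talk would be at most $5g_2$ for every $N$. The growth with $N$ established next is therefore due to causality. The proof realizes the familiar halving adversary of online prediction [12] with LTI classes and a fixed number of sensors.

**Theorem 3.** Let the plant satisfy Assumption 1 with $p_2\ge3$. For every $N\ge2$ and $c<1/2$, there are $N$ objectives with $0<\Gamma_2<\infty$ such that every causal $\mathcal Q$ satisfies

$$\kappa(\mathcal Q)\ge c\,\sqrt{\lfloor\log_2N\rfloor}\;\Gamma_2.$$

*Proof:* Objectives may be repeated, so assume $N=2^n$. Only three components of $f$ and the first component of $q$ are used, and vectors and matrices are padded with zeros. Index the objectives by $\sigma\in\{-1,1\}^n$, and give them distinct labels $\ell(\sigma)\in\{0,\dots,N-1\}$. Define the polynomials

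$$\alpha_\sigma(\zeta)=\zeta^{\ell(\sigma)},\qquad m_\sigma(\zeta)=\sum_{k=1}^n\sigma_k\zeta^{N+k},\qquad p_\sigma(\zeta)=\sum_{k=1}^n3^{-k}\sigma_k\zeta^{N+k+1}.$$

For $R,h>0$ and a positive integer $\mu$, let $b(s)=\big(\frac{2\mu-s}{2\mu+s}\big)^\mu$ and set

$$\mathbf W_\sigma=\mathbf T_{21}^+\,[R\ \ \ \alpha_\sigma(b)\ \ \ Rp_\sigma(b)]',\qquad\mathbf Q_\sigma=h\,[m_\sigma(b)/R\ \ \ 0\ \ \ 0].$$

Thus $\mathbf Q_\sigma\mathbf T_{21}\mathbf W_\sigma=h\,m_\sigma(b)$. Fix $\varepsilon>0$.

*Upper bound on $\Gamma_2$.* Let $\sigma$ and $\tilde\sigma$ first differ at position $k$, and let $\delta\alpha$, $\delta m$, $\delta p$ be the differences of their polynomials. The lowest term of $\delta m$ is $\pm2\zeta^{N+k}$, and that of $\delta\alpha$ is $\pm\zeta^\ell$ with $\ell<N$. So, for a suitable sign in $X_2=\pm2\zeta^{N+k-\ell}$, the polynomial $\delta m-X_2\,\delta\alpha$ is divisible by $\zeta^{N+k+1}$.

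The polynomial $\delta p/\zeta^{N+k+1}$ has modulus at least $2\cdot3^{-k}-2\sum_{l>k}3^{-l}\ge3^{-k}$ on $|\zeta|\le1$. Hence

$$X_3=\frac{\delta m-X_2\,\delta\alpha}{\delta p},\qquad X_1=m_\sigma-X_2\alpha_\sigma-X_3p_\sigma$$

are rational functions without poles in the closed unit disc. They do not depend on $R$, $h$ or $\mu$, and the formula for $X_1$ also holds with $\tilde\sigma$ in place of $\sigma$. Therefore

$$h\,[X_1(b)/R\ \ \ X_2(b)\ \ \ X_3(b)/R]\in\mathcal{RH}_\infty$$

meets both objectives. There are finitely many pairs, so we can fix $R$ so large that, for all $h$ and $\mu$,

$$\Gamma_2\le\|\mathbf T_{11}\|_\infty+(2+\varepsilon)h.\tag{18}$$

*Test disturbances.* Let $\eta=1_{[0,1)}$, and define

$$f_\sigma=[R\eta\ \ \ 0\ \ \ Rp_\sigma(e^{-s})\eta]',\qquad e_\sigma=f_\sigma-\mathbf T_{21}\mathbf W_\sigma\eta.$$

We have $|b(j\omega)|=1$, and $b(j\omega)\to e^{-j\omega}$ as $\mu\to\infty$. By dominated convergence, we can fix $\mu$ such that, for all $\sigma$,

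$$\|e_\sigma\|\le1+\varepsilon,\qquad\|m_\sigma(b)\eta-m_\sigma(e^{-s})\eta\|\le\varepsilon.$$

Let $S_\tau$ be the delay by $\tau$, and put

$$\psi_\sigma=1_{[0,\infty)}S_\tau\mathbf T_{21}^*e_\sigma,\qquad\Delta_\sigma=\psi_\sigma+\mathbf T_{21}^+(S_\tau e_\sigma-\mathbf T_{21}\psi_\sigma),$$

where $\mathbf T_{21}^*$ acts on $L_2(\mathbb R)$. Then $\Delta_\sigma\in L_2$ and $\mathbf T_{21}\Delta_\sigma=S_\tau e_\sigma$. Since $\mathbf T_{21}\mathbf T_{21}^*=I$, we have $\|\Delta_\sigma\|\to\|e_\sigma\|$ as $\tau\to\infty$. Fix $\tau$ such that $\|\Delta_\sigma\|\le1+2\varepsilon$ for all $\sigma$. With $v_\sigma=\mathbf W_\sigma S_\tau\eta\in\mathcal W_\sigma$, the disturbance $w=v_\sigma+\Delta_\sigma$ has residual $S_\tau f_\sigma$.

*Lower bound on $\kappa$.* On the interval $I_k=[\tau+N+k,\ \tau+N+k+1)$, the signal $S_\tau m_\sigma(e^{-s})\eta$ equals $\sigma_k$. Up to the end of $I_k$, the residual $S_\tau f_\sigma$ depends only on $\sigma_1,\dots,\sigma_{k-1}$, and so does $q=\mathcal Q(S_\tau f_\sigma)$. Choose the signs successively so that $\sigma_k$ times the integral over $I_k$ of the first component of $q$ is nonpositive. Then

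$$\|q-hS_\tau m_\sigma(e^{-s})\eta\|\ge h\sqrt n.$$

For this $\sigma$, (3) gives

$$z_1-\mathbf T(\mathbf Q_\sigma)v_\sigma=\mathbf T_{11}\Delta_\sigma+\mathbf T_{12}\big(q-hS_\tau m_\sigma(b)\eta\big).$$

It follows from (5) that

$$(1+2\varepsilon)\big(\kappa(\mathcal Q)+\|\mathbf T_{11}\|_\infty\big)\ge h(\sqrt n-\varepsilon).\tag{19}$$

Comparing (18) and (19), with $\varepsilon$ small and then $h$ large, proves the inequality. For large $h$, (19) also gives $\inf\kappa>0$, so $\Gamma_2>0$ by Theorem 1. ∎

## VI. Example

Consider a plant with a load $w_1$ and two sensors subject to faults $w_2$ and $w_3$. The reference is set to zero, since it affects only $z_2$:

$$\dot x=-x+w_1+u,\qquad y_1=x+w_2,\qquad y_2=x+w_3,\qquad z=[x\ \ u]'.$$

Assumption 1 holds. Let $\mathcal W_i$ consist of the disturbances in which only $w_i$ is nonzero. For the load, take $\mathbf K_1$ to be $u=-(y_1+y_2)/2$. For the sensor faults, take $\mathbf K_2=\mathbf K_3=0$, so that either fault alone has no effect on $z$.

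Every stabilizing LTI controller gives

$$u=\frac{\mathbf X_1+\mathbf X_2}{s+1}\,w_1+\mathbf X_1w_2+\mathbf X_2w_3$$

for some $\mathbf X_1,\mathbf X_2\in\mathcal{RH}_\infty$, and every such pair occurs. The three objectives read

$$\mathbf X_1+\mathbf X_2=-\frac{s+1}{s+2},\qquad\mathbf X_1=0,\qquad\mathbf X_2=0.$$

They are jointly inconsistent. Each pair, however, determines one controller: $u=-y_2$, $u=-y_1$, or $u=0$.

The controller $u=0$ has norm $1$. For the others, after an orthogonal change of $(w_2,w_3)$ and removal of a zero column, the closed loop is

$$\frac1{s+2}\begin{bmatrix}1&-c\\-1&-c(s+1)\end{bmatrix},$$

with $c=1$ for $u=-y_1$ or $u=-y_2$, and $c=1/\sqrt2$ for $\mathbf K_1$. In both cases its norm is $c$. No stabilizing LTI controller has norm below $1/\sqrt2$, because $x-u=w_1$ at zero frequency. Hence $\gamma_{11}=1/\sqrt2$, and $\gamma_{ij}=1$ for $i\ne j$.

The levels $\gamma_{22}=\gamma_{33}$ are those of the standard $\mathcal H_\infty$ problem with one sensor [10, Ch. 16]. Both of its Riccati equations read $1-2P-(1-\gamma^{-2})P^2=0$, with stabilizing solution $P=(1+\sqrt{2-\gamma^{-2}})^{-1}$. The coupling condition $P<\gamma$ is equivalent to $\gamma>\sqrt3-1$. Thus $\Gamma_1=\sqrt3-1$ and $\Gamma_2=1$, and Theorem 2 gives Table I.

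**Table I.** Infimal robustness levels.

| Objectives imposed | LTI operators | Causal complementary operators |
|---|---|---|
| Load only | $1/\sqrt2\approx0.707$ | $1/\sqrt2$ |
| One sensor fault only | $\sqrt3-1\approx0.732$ | $\sqrt3-1$ |
| Any two | $1$ | $\sqrt3-1$ |
| All three | infeasible | $\sqrt3-1$ |

One controller can therefore reject a load exactly as an $\mathcal H_\infty$ optimal design does, and also ignore a lone fault in either sensor. Its gain against arbitrary mixtures can be kept within $4\%$ of the unconstrained optimum.

The pairwise condition can also fail. Move the plant pole to $+1$, and let $\mathbf K_2$ and $\mathbf K_3$ be stabilizing controllers that use only the healthy sensor. An LTI controller meeting both objectives would have to be zero, which is not stabilizing. By Theorem 1, no complementary operator exists.

## VII. Conclusion

The residual-driven structure of MOCC extends from one disturbance controller to any finite number once its Youla-type operator is allowed to be nonlinear. For a known plant satisfying Assumption 1, feasibility is decided by pairs of objectives, and the infimal robustness level by single objectives. The cross-talk gain exceeds the worst pairwise level by a factor of order at most $\sqrt{\log N}$, and this order is sharp in the worst case when there are at least three sensors. The numerical constants have not been optimized. The worst-case order for two sensors and the effect of model mismatch remain open.
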